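# Convergence of mini-batch SGD with random reshuffling: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this note is the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1N\sum_{i=1}^N f(w;i)\Big\},\tag{1}$$

whose components are smooth but need not be convex. Assos [1] analyses the mini-batch method below. The main results there are two high-probability bounds under random reshuffling: one for non-convex $F$ with a variance bound [1, Theorem 7], and one for strongly convex $F$ [1, Theorem 8]. Both are stated for a sufficiently large number $T$ of epochs.

We derive both from one descent inequality and one moment inequality. The whole argument is in Sections 4.1–4.3. It quotes no concentration result beyond Markov's inequality and takes no union bound, so it also removes the factor $\ln T$ that a union bound costs. The thresholds on $T$ are explicit. The non-convex rate needs a step size tuned to $T$, and no proof can avoid this (Section 4.5).

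Throughout, the batch size $B$ divides $N$, as it does in the proofs of [1]. We write $n=N/B$.

**Algorithm 1 (Mini-batch SGD).** The input is a point $\tilde w_0$, a step size $\eta>0$ and permutations $\pi_1,\dots,\pi_T$ of $[N]=\{1,\dots,N\}$. For $t=1,\dots,T$:

1. Set $w_0=\tilde w_{t-1}$.
2. For $k=0,\dots,n-1$, set
$$w_{k+1}=w_k-\frac\eta n\,g_k(w_k),\qquad g_k(w):=\frac1B\sum_{j=1}^B\nabla f\big(w;\pi_t(kB+j)\big).$$
3. Set $\tilde w_t=w_n$.

The step of a single update, called $\eta_t$ in [1], is thus $\eta B/N$.

### 1.1 Algorithm regimes and earlier work

Under **generic shuffling** the permutations are arbitrary. Under **random reshuffling** they are independent and uniform. Bounds in expectation for random reshuffling are given in [8, 9]. The closest high-probability proofs that we know take the following routes.

1. **Martingales.** Assos [1] builds a martingale from the permutation, applies an inequality of Pinelis [10], and takes a union bound. The non-convex and strongly convex cases have separate estimates of the drift within an epoch. The approach follows Yun, Rajput and Sra [12], who, like [2], treat Polyak–Łojasiewicz objectives under uniform bounds on the gradients or their deviations.
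2. **Matrix concentration.** Yu and Li [11] treat non-convex $F$ with $B=1$, under a variance condition weaker than ours. They combine an intrinsic-dimension matrix Bernstein inequality, Hoeffding's comparison of sampling with and without replacement, and union bounds over steps and epochs.

Our ingredients have earlier sources. Viewing an epoch as a gradient step plus an error is standard [8, 9, 12], as is bounding that error by centred prefix sums [5, 6]. The proof of Lemma 7 is Chatterjee's exchangeable-pair moment argument [3, Theorem 1.5(iii)], written for vectors; matrix versions are in [7]. Lemma 8 is the usual Chernoff argument for light-tailed noise, as in [4]. Our contribution is to combine these so that each epoch's noise is a single normalised number, and both theorems follow from a weighted sum of those numbers.

## 2 Our contributions

### 2.1 Assumptions

The assumptions are those of [1].

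**Assumption 1 (Smoothness).** *Each $\nabla f(\cdot;i)$ is $L$-Lipschitz, and $F_*:=\inf F>-\infty$.*

**Assumption 2 (Mean bounded variance).** *There are $\Theta,\sigma\ge0$ such that, for all $w$,*
$$\frac1N\sum_{i=1}^N\|\nabla f(w;i)-\nabla F(w)\|^2\le\Theta\|\nabla F(w)\|^2+\sigma^2 .$$

**Assumption 3 (Strong convexity).** *$F$ is $\mu$-strongly convex, with $\mu>0$.*

We write $\Delta=F(\tilde w_0)-F_*$. Under Assumption 3 we write $w_*$ for the minimiser, $\kappa=L/\mu\ge1$, and $\sigma_*^2=\frac1N\sum_i\|\nabla f(w_*;i)\|^2$.

### 2.2 Convergence types

For non-convex $F$ we bound the **average** squared gradient, normalised as in [1]:
$$G_T:=\frac1T\sum_{t=0}^T\|\nabla F(\tilde w_t)\|^2 .$$
For strongly convex $F$ we bound the **last-iterate** gap $F(\tilde w_T)-F_*$.

### 2.3 Generic shuffling results

Fix an epoch $t$, and put
$$x_i=\nabla f(\tilde w_{t-1};i)-\nabla F(\tilde w_{t-1}),\qquad V=\sum_{i=1}^N\|x_i\|^2,\qquad S_k=\sum_{i=1}^{kB}x_{\pi_t(i)} .$$
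The permutation enters our estimates only through
$$Z_t:=\frac1n\sum_{k=0}^{n-1}\frac{\|S_k\|^2}{V}\qquad(Z_t:=0\text{ if }V=0).\tag{2}$$

Every permutation has $Z_t\le N/4$. This alone gives the known rates for arbitrary orders [1, 9], which we record for comparison.

**Theorem 4 (Generic shuffling).** *Let Assumption 1 hold, and let the permutations be arbitrary.*

*(a) Under Assumption 2, if $\eta\le1/(2L\sqrt{1+\Theta})$, then $G_T\le\frac{4\Delta}{\eta T}+4\eta^2L^2\sigma^2$.*

*(b) Under Assumption 3, if $\eta\le\mu/(\sqrt{12}L^2)$, then $F(\tilde w_T)-F_*\le e^{-\mu\eta T/2}\Delta+4\eta^2L^2\sigma_*^2/\mu$.*

### 2.4 Random reshuffling results

For a uniform permutation, $Z_t$ is of order one, with an exponential tail. This gains a factor $N$ in the noise terms. In both theorems below the permutations are independent and uniform, $T\ge1$ and $\epsilon\in(0,1)$.

**Theorem 5 (Non-convex).** *Let Assumptions 1 and 2 hold, and put $\ell=\ln2+\frac1T\ln\frac1\epsilon$.*

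*(a) If $\eta\le1/(2L\sqrt{1+\Theta})$, then with probability at least $1-\epsilon$,*
$$G_T\le\frac{4\Delta}{\eta T}+\frac{32\,\eta^2L^2\sigma^2\,\ell}{N}.\tag{3}$$

*(b) Suppose that $\Delta,\sigma>0$ and $T\ge2(1+\Theta)^{3/2}L\Delta N/\sigma^2$. Then $\eta=\frac12\big(\frac{\Delta N}{L^2\sigma^2\ell T}\big)^{1/3}$ satisfies the condition in (a), and with probability at least $1-\epsilon$,*
$$G_T\le\frac{16\,(\Delta L\sigma)^{2/3}\,\ell^{1/3}}{N^{1/3}T^{2/3}} .\tag{4}$$
*If also $T\ge2^{4096}$, the right side of (4) is at most*
$$\frac{(\Delta L\sigma)^{2/3}\big(\ln T+\ln(1/\epsilon)\big)^{1/3}}{N^{1/3}T^{2/3}} .\tag{5}$$

Expression (5) is the bound printed in [1, Theorem 7]. It vanishes if $\Delta\sigma=0$, and part (a) covers that case.

The enormous threshold serves only to match the printed leading constant $1$, which the proof in [1] does not produce. That proof ends at its inequality (112), which is (3) with $24\ln(2T/\epsilon)$ in place of $32\ell$. Our coefficient is smaller for every $T\ge2$. Section 4.5 compares the permitted step sizes.

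**Theorem 6 (Strongly convex).** *Let Assumptions 1 and 3 hold.*

*(a) If $\eta\le\mu/(\sqrt{12}L^2)$, then with probability at least $1-\epsilon$,*
$$F(\tilde w_T)-F_*\le e^{-\mu\eta T/2}\Delta+\frac{16\,\eta^2L^2\sigma_*^2}{\mu N}\Big(\ln4+\mu\eta\ln\frac1\epsilon\Big).\tag{6}$$

*(b) If $T\ge3$, $T\ge21\kappa^2\ln T$ and $\eta=\frac{6\ln T}{\mu T}$, then with probability at least $1-\epsilon$,*
$$F(\tilde w_T)-F_*\le\frac{\Delta}{T^3}+\frac{216\,L^2\sigma_*^2\,\ln(2T/\epsilon)\,\ln^2T}{NT^2\mu^3}.\tag{7}$$

Part (b) uses the step size of [1, Theorem 8]. Since $216=18\cdot12$ and $B\le N$, it implies the bound stated there, constants included:
$$F(\tilde w_T)-F_*\le\frac{\Delta}{T^2}+\frac{18\sigma_*^2\big(2\mu^2+12L^2\ln\frac{2NT}{B\epsilon}\big)\ln^2T}{NT^2\mu^3}.$$

## 3 Conclusion

Two facts about $Z_t$ carry the proof. The sure bound $Z_t\le N/4$ absorbs the part of the variance that grows with the gradient, and this makes the strongly convex case an instance of the non-convex descent inequality. The exponential moment of $Z_t$ controls the remaining noise over all epochs at once.

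As in [1], the bounds show no trade-off in $B$. We do not treat the merely convex case [1, Theorem 5].

## 4 Appendix

### 4.1 Useful lemmas

**Lemma 7.** *Let $x_1,\dots,x_N\in\mathbb R^d$ have sum zero, and let $V=\sum_i\|x_i\|^2>0$. For $A\subseteq[N]$ put $S_A=\sum_{i\in A}x_i$. Then $\|S_A\|^2\le NV/4$. If $A$ is uniform among the subsets of a given size, then*
$$\mathbb E\exp\frac{\|S_A\|^2}{2V}\le2 .$$

*Proof.* The first claim is Cauchy–Schwarz applied to $S_A=\sum_i(\mathbf 1_{i\in A}-\frac12)x_i$.

Write $A'\sim A$ if $A'$ is obtained from $A$ by exchanging some $i\in A$ for some $j\notin A$. In that case $S_A-S_{A'}=x_i-x_j$. Because the $x_i$ sum to zero,
$$\sum_{A'\sim A}(S_A-S_{A'})=NS_A,\qquad\sum_{A'\sim A}\|S_A-S_{A'}\|^2\le\sum_{i<j}\|x_i-x_j\|^2=NV.\tag{8}$$

For an integer $p\ge1$, let $\varphi(z)=\|z\|^{2p-2}z$. Its Jacobian has operator norm $(2p-1)\|z\|^{2p-2}$, which is convex in $z$. Integrating along a segment therefore gives
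$$\langle a-b,\varphi(a)-\varphi(b)\rangle\le p\,\|a-b\|^2\big(\|a\|^{2p-2}+\|b\|^{2p-2}\big).$$

Now sum over all $A$ of the given size, and group the terms into unordered pairs $\{A,A'\}$ with $A\sim A'$. By (8),
$$\begin{aligned}
N\sum_A\|S_A\|^{2p}&=\sum_A\sum_{A'\sim A}\langle S_A-S_{A'},\varphi(S_A)\rangle=\sum_{\{A,A'\}}\langle S_A-S_{A'},\varphi(S_A)-\varphi(S_{A'})\rangle\\
&\le p\sum_A\|S_A\|^{2p-2}\sum_{A'\sim A}\|S_A-S_{A'}\|^2\le pNV\sum_A\|S_A\|^{2p-2}.
\end{aligned}$$
By induction, $\mathbb E\|S_A\|^{2p}\le p!\,V^p$. The exponential series is then at most $\sum_{p\ge0}2^{-p}=2$. $\square$

In particular, $0\le Z_t\le N/4$ for every permutation.

**Lemma 8.** *Under random reshuffling, for fixed $a_1,\dots,a_T\in[0,1]$, with probability at least $1-\epsilon$,*
$$\sum_{t=1}^Ta_tZ_t\le2\ln2\sum_{t=1}^Ta_t+2\ln\frac1\epsilon .$$

*Proof.* Let $\mathbb E_t$ denote expectation given $\pi_1,\dots,\pi_{t-1}$. Under this conditioning the $x_i$ of epoch $t$ are fixed, and each $S_k$ is a sum over a uniform subset of size $kB$. Lemma 7 and the convexity of $\exp$ give $\mathbb E_te^{Z_t/2}\le2$. The concavity of $u\mapsto u^{a_t}$ then gives $\mathbb E_te^{a_tZ_t/2}\le2^{a_t}$.

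By the tower property, $\mathbb E\exp(\frac12\sum_ta_tZ_t)\le2^{\sum_ta_t}$. Markov's inequality finishes the proof. $\square$

**Lemma 9.** *Let Assumptions 1 and 2 hold, and let $\eta\le1/(2L\sqrt{1+\Theta})$. For every epoch and every permutation,*
$$F(\tilde w_t)\le F(\tilde w_{t-1})-\frac\eta4\|\nabla F(\tilde w_{t-1})\|^2+\frac{4\eta^3L^2\sigma^2}{N}Z_t .\tag{9}$$

*Proof.* Since $Z_t\le N/4$, we have
$$4\eta^2L^2\,(1+4\Theta Z_t/N)\le1.\tag{10}$$
This is all that we use about $\eta$. In particular, $\eta L\le\frac12$.

Put $g=\nabla F(w_0)$ and $D=\frac Ln\sum_{k<n}\|w_k-w_0\|$. For $0\le k\le n$, the updates add up to
$$w_k-w_0=-\eta\Big(\frac kn\,g+\frac{S_k}N+e_k\Big),\qquad e_k:=\frac1n\sum_{j<k}\big(g_j(w_j)-g_j(w_0)\big).\tag{11}$$
Each $g_j$ is $L$-Lipschitz, so $\|e_k\|\le D$.

Take norms in (11) and average over $k<n$. By (2) and Cauchy–Schwarz, the average of $\|S_k\|$ is at most $\sqrt{Z_tV}$. Hence
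$$D\le\eta L\Big(\frac{\|g\|}2+\frac{\sqrt{Z_tV}}N+D\Big),\qquad\text{and so}\qquad D\le\eta L\Big(\|g\|+\frac{2\sqrt{Z_tV}}N\Big).$$
Squaring, and then using $V\le N(\Theta\|g\|^2+\sigma^2)$ and (10), we obtain
$$D^2\le2\eta^2L^2\Big(\|g\|^2+\frac{4Z_tV}{N^2}\Big)\le\frac{\|g\|^2}2+\frac{8\eta^2L^2\sigma^2}NZ_t .$$

Finally, $S_n=0$, so $w_n-w_0=-\eta(g+e_n)$. As $F$ is $L$-smooth and $\eta L\le1$,
$$F(w_n)-F(w_0)\le-\eta\langle g,g+e_n\rangle+\frac\eta2\|g+e_n\|^2=\frac\eta2\big(\|e_n\|^2-\|g\|^2\big).$$
Substituting $\|e_n\|^2\le D^2$ gives (9). $\square$

### 4.2 Non-convex results (Theorem 5)

*Proof of (a).* Sum (9) over $t=1,\dots,T$. Smoothness gives $F(\tilde w_T)-F_*\ge\frac1{2L}\|\nabla F(\tilde w_T)\|^2\ge\frac\eta4\|\nabla F(\tilde w_T)\|^2$, so
$$\frac\eta4\sum_{t=0}^T\|\nabla F(\tilde w_t)\|^2\le\Delta+\frac{4\eta^3L^2\sigma^2}N\sum_{t=1}^TZ_t .\tag{12}$$
By Lemma 8 with $a_t=1$, the last sum is at most $2T\ell$ with probability at least $1-\epsilon$. This is (3). $\square$

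*Proof of (b).* Since $\ell>\frac12$, the lower bound on $T$ gives $\eta\le1/(2L\sqrt{1+\Theta})$. For this $\eta$, each of the two terms in (3) equals half of the right side of (4). If $T\ge2^{4096}$, then
$$16^3\ell=4096\ln2+\frac{4096}T\ln\frac1\epsilon\le\ln T+\ln\frac1\epsilon,$$
which gives (5). $\square$

### 4.3 Strongly convex results (Theorem 6)

*Proof of (a).* We use two standard consequences of strong convexity:
$$\|\nabla F(w)\|\ge\mu\|w-w_*\|,\qquad\|\nabla F(w)\|^2\ge2\mu(F(w)-F_*).$$
A variance is at most a second moment, so the first inequality gives
$$\frac1N\sum_i\|\nabla f(w;i)-\nabla F(w)\|^2\le\frac1N\sum_i\|\nabla f(w;i)\|^2\le2L^2\|w-w_*\|^2+2\sigma_*^2\le2\kappa^2\|\nabla F(w)\|^2+2\sigma_*^2 .$$
Thus Assumption 2 holds with $\Theta=2\kappa^2$ and $\sigma^2=2\sigma_*^2$. Lemma 9 applies, because $4\eta^2L^2(1+\Theta)\le12\eta^2L^2\kappa^2\le1$.

Put $q=1-\mu\eta/2\in(0,1)$. Insert the second inequality into (9) and iterate:
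$$F(\tilde w_T)-F_*\le q^T\Delta+\frac{8\eta^3L^2\sigma_*^2}N\sum_{t=1}^Tq^{T-t}Z_t .\tag{13}$$
Lemma 8 with $a_t=q^{T-t}$, for which $\sum_ta_t\le2/(\mu\eta)$, yields (6). $\square$

*Proof of (b).* The step size satisfies the condition in (a), since $6\sqrt{12}<21$. Also $e^{-\mu\eta T/2}=T^{-3}$. The hypotheses force $T\ge21$, so $16\ln4\le6\ln(2T)$. Moreover, $16\mu\eta\le16/\sqrt{12}<6$. The last term of (6) is therefore at most $6\eta^2L^2\sigma_*^2\ln(2T/\epsilon)/(\mu N)$, which is the last term of (7). $\square$

### 4.4 Generic shuffling results (Theorem 4)

Inequalities (12) and (13) hold for all permutations. Substituting $Z_t\le N/4$ into them proves (a) and (b) respectively. $\square$

### 4.5 Remarks on the step size

The proofs above do not depend on this section.

**The step must be tuned to $T$.** The statement of [1, Theorem 7] asks only for $\eta\le1/(2L)$. It has to be read as asserting that a suitable such $\eta$ exists. To see this, take $N=2$, $B=1$ and components $\frac12(w\pm1)^2$, so that $F'(w)=w$. Then
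$$\tilde w_t=(1-\eta/2)^2\,\tilde w_{t-1}\pm\eta^2/4,$$
so $|\tilde w_{t-1}|+|\tilde w_t|\ge\eta^2/4$. For fixed $\eta$, the average $G_T$ stays bounded away from zero, whereas (5) tends to zero.

**The limit on $\eta$ must involve $\Theta$.** Inequality (112) of [1] is derived for all $\eta\le1/(2L)$, but a factor $\Theta$ is dropped in the proof of Lemma 23 there. The following example shows that the factor matters.

Take $N=2$, $B=1$ and $F'(w)=\min\{1,w+15\}$. Let $h$ be the piecewise linear function through
$$(-14,0),\quad(-2.5,11),\quad(0,9),\quad(2,7),\quad(14,0),$$
with $h=0$ outside $[-14,14]$. Let the components have derivatives $F'\pm h$. Assumptions 1 and 2 hold with $L=1$, $\Theta=121$ and $\sigma=0$. With $\eta=\frac12$, an epoch started at $0$ runs either $0\to-2.5\to0$ or $0\to2\to0$. The method is therefore stuck at a point where $F'=1$.

**Larger steps are allowed when $N$ is large.** With $\Theta$ restored, the argument of [1] requires $2\eta^2L^2(1+6\Theta\ln(2T/\epsilon)/N)\le1$. One union bound gives us the same range up to an absolute constant.

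Indeed, $\mathbb Ee^{Z_t/2}\le2$ implies that $\max_tZ_t\le2\ln(2T/\delta)$ with probability at least $1-\delta$. On that event, (10) holds in every epoch provided that
$$4\eta^2L^2\Big(1+\frac{8\Theta\ln(2T/\delta)}N\Big)\le1.\tag{14}$$
Hence (3) and (6) hold with probability at least $1-\epsilon-\delta$ when (14) replaces the stated limits on $\eta$, with $\Theta=2\kappa^2$ in the case of (6). For $\eta=6\ln T/(\mu T)$, condition (14) asks only that $T/\ln T$ exceed a constant multiple of $\kappa+\kappa^2\sqrt{\ln(2T/\delta)/N}$.
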